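\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\p}{\mathbf{p}}
\newcommand{\paths}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{headings}

\title{A Short Proof of the Low Price of Anarchy\\ of Exponential Bottleneck Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an {\em exponential bottleneck game}, unweighted players choose paths in a graph with edge set $E$. A player pays $2^{C_e}$ for each edge $e$ of its path, where $C_e$ is the number of paths through $e$, and the social cost is $C=\max_e C_e$. Kannan and Busch bounded the pure price of anarchy by $O(\log L\cdot\log|E|)$, where $L\ge 2$ is the length of the longest allowed path. We prove in a few lines that every pure Nash equilibrium satisfies $C\le 2C^*+\log_2|E|$, where $C^*$ is the optimal social cost. This implies their bound and its later improvement to $O(\log|E|)$. The proof consists of one double count and one use of convexity. Raising the equilibrium conditions to a power before counting also gives their finer bound in terms of the optimal path length, with corrected constants.
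\end{abstract}

\section{Introduction}
\label{section:intro}

When the users of a network choose their own routes, some edges may carry far more traffic than a central planner would put on them. {\em Bottleneck routing games} model this situation. Each player picks one path so as to minimize a private cost, while the outcome is judged by $C$, the largest number of paths that share an edge. The loss due to selfishness is measured by the {\em price of anarchy} ($PoA$)~\cite{KP99}, the largest ratio of $C$ in a pure Nash equilibrium to the optimal value $C^*$.

This ratio depends on what the players are charged. If each pays the largest congestion on its path, the ratio can be linear in the size of the network~\cite{BO07,BM09}. Kannan and Busch~\cite{KB10} proposed charging a player with path $p_i$ the amount $\sum_{e\in p_i}2^{C_e}$, where $C_e$ is the number of paths through $e$. Their main theorem is that in these {\em exponential bottleneck games}
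\begin{equation}
PoA=O(\log L\cdot\log|E|),
\label{eqn:basic}
\end{equation}
where $E$ is the edge set and $L\ge2$ is the length of the longest allowed path. (Logarithms are to base 2 unless marked otherwise.)

They derive it from a finer statement~\cite[Theorems 4 and 5]{KB10} about the length $L^*$ of the longest path in an optimal routing. With $\kappa=PoA$, it gives the alternatives
\begin{equation}
\kappa=O\Big(\frac{\log L^*}{C^*}\Big)
\qquad\mbox{or}\qquad
\kappa\log(\kappa L^*)\le\frac{\log L^*\cdot\log|E|}{C^*}.
\label{eqn:fine}
\end{equation}
For bounded $L^*$ this yields $O(\log|E|/\log\log|E|)$, so it says more than (\ref{eqn:basic}). Our purpose is to obtain both results from one short argument.

\subsection{Contributions}

We show that every pure Nash equilibrium of an exponential bottleneck game satisfies
\[
C\le 2C^*+\log|E|
\]
(Theorem~\ref{theorem:main}). As in~\cite{KB10}, the players are unweighted, and the graph and the strategy sets are arbitrary. This gives (\ref{eqn:basic}) without the factor $\log L$. The proof treats all players and all values of $C^*$ at once, and it never modifies the game.

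One more line of inequalities brings in the path length (Theorem~\ref{theorem:length}), and we deduce that
\begin{equation}
\kappa<4
\qquad\mbox{or}\qquad
\kappa\log(\kappa L^*)\le 4\cdot\frac{\log(2L^*)\cdot\log|E|}{C^*}.
\label{eqn:ours}
\end{equation}
The factor 4 can be replaced by any constant greater than 1 if the threshold for $\kappa$ is raised to a suitable constant (Corollary~\ref{corollary:fine}). Statement (\ref{eqn:ours}) implies (\ref{eqn:fine}) for $L^*\ge 2$, up to a constant factor and the exception for bounded $\kappa$. Both adjustments are necessary: the examples in Section~\ref{section:conclusions} show that (\ref{eqn:fine}) is false if read literally, and that our leading constant is best possible.

\subsection{Related Work}

Banner and Orda~\cite{BO07} and Busch and Magdon-Ismail~\cite{BM09} studied games in which a player pays for its worst edge. The latter proved $PoA=O(L+\log|V|)$ for such games, where $V$ is the node set.

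The proof of (\ref{eqn:basic}) in~\cite{KB10}, given in more detail in~\cite{KB09}, sorts the players into cost stages and three types. A count shows that the players of a high stage need other players to keep them in equilibrium, which leads to {\em expansion chains}. Players with long paths are then replaced by players with one edge, the smallest chain is identified, and its edges are counted. This is done for $C^*=1$ and then adapted to larger $C^*$. Kannan and Busch later improved the bound to $O(\log|E|)$~\cite{KB10b}. According to the account by Kannan, Busch and Vasilakos~\cite{KBV10}, who extend the method to polynomial costs, that proof also combines a transformation of the game with an expansion argument. Our proof needs no stages, types, chains or transformations.

The ingredients that we use instead are classical. Adding up the equilibrium conditions is the standard way to bound the total cost in congestion games~\cite{AAE05,CK05}. For exponential edge costs, the price of anarchy of the total cost is unbounded~\cite{KBS13}. We avoid this obstacle by comparing the equilibrium with a multiple of the optimal congestion, much as in the bicriteria bound of Roughgarden and Tardos~\cite{RT02}.

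The closest arguments come from online routing. Aspnes {\it et al.}~\cite{AAFPW97} obtain a logarithmic competitive ratio by comparing each chosen path with an optimal one under exponential edge weights and summing. Awerbuch {\it et al.}~\cite{AAPW01} do the same for routings in which every path is kept approximately cheapest, a condition that resembles equilibrium. In those works the algorithm designer scales the weights to the optimum. Our Lemma~\ref{lemma:sum} is a version of their argument that needs no scaling, and the idea behind it is theirs. What we add is its application to the games of~\cite{KB10}, and the change of base that captures the dependence on $L^*$.

\section{Definitions}
\label{section:definitions}

\subsection{Path Routings}

We keep the notation of~\cite{KB10}. Let $G=(V,E)$ be a finite graph, directed or undirected. A path has at least one edge and repeats none, and we identify it with its set of edges. A {\em routing} is a list of paths $\p=[p_1,\ldots,p_N]$ with $N\ge1$. The {\em congestion} $C_e(\p)$ of an edge $e$ is the number of indices $i$ with $e\in p_i$, and $C(\p)=\max_{e\in E}C_e(\p)$.

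\subsection{Routing Games}

A {\em routing game} on $G$ has players $\pi_1,\ldots,\pi_N$. Player $\pi_i$ chooses $p_i$ from a nonempty {\em strategy set} $\paths_i$ of paths between its source and its destination, and pays a cost $pc_i(\p)$. The largest length of a path in any strategy set is $L$. We write $\p_{-i}$ for the list $\p$ with $p_i$ deleted.

A {\em greedy move} is a change of path by one player that strictly lowers that player's cost. A {\em Nash-routing} is a routing of the game that admits no greedy move. A routing of the game is {\em optimal} if it minimizes the social cost $C(\p)$, and $C^*\ge1$ denotes the minimum. The {\em price of anarchy} $PoA$ is the maximum of $C(\p)/C^*$ over the Nash-routings $\p$.

\section{Exponential Games and their Stability}
\label{section:stability}

An {\em exponential bottleneck game} is a routing game with player costs
\[
pc_i(\p)=\sum_{e\in p_i}2^{C_e(\p)}.
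\]
Its price of anarchy is well defined because of the following fact from~\cite{KB10}, a special case of Rosenthal's theorem~\cite{R73}. We recall the potential argument for completeness.

\begin{theorem}
\label{theorem:stability}
In an exponential bottleneck game, every sequence of greedy moves is finite. In particular, a Nash-routing exists.
\end{theorem}

\begin{proof}
Let $f(\p)=\sum_{e\in E}2^{C_e(\p)}$. Deleting $p_i$ halves the terms of its edges, so $f(\p)=f(\p_{-i})+pc_i(\p)/2$. Hence every greedy move lowers $f$, and the game has only finitely many routings.
\qed
\end{proof}

\section{Price of Anarchy}
\label{section:anarchy}

Fix an exponential bottleneck game. The following notation is used throughout this section.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline
$\p=[p_1,\ldots,p_N]$ & any Nash-routing\\
$\p^*=[p^*_1,\ldots,p^*_N]$ & any optimal routing\\
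$C_e$, $C$ & congestion of edge $e$ in $\p$, and social cost of $\p$\\
$C^*$, $L^*$ & social cost of $\p^*$, and length of its longest path\\
\hline
\end{tabular}
\end{center}

\subsection{Outline of Proof}

Player $\pi_i$ gains nothing by moving to $p_i^*$, and the move would raise the congestion of each edge by at most one. Therefore
\begin{equation}
\sum_{e\in p_i}2^{C_e}\;\le\;2\sum_{e\in p_i^*}2^{C_e}
\qquad\mbox{for every } i.
\label{eqn:nash}
\end{equation}
This is all that we use about $\p$. When we add these inequalities, edge $e$ appears $C_e$ times on the left and at most $C^*$ times on the right. So the average congestion, with edge $e$ given weight $2^{C_e}$, is at most $2C^*$. By convexity, the maximum exceeds such an average by at most $\log|E|$. We write the argument for a general base, since a larger base will give the finer bound.

\subsection{Price of Anarchy Bound in Terms of $|E|$}

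\begin{lemma}
\label{lemma:sum}
Let $b>1$ and $\lambda>0$. If $\sum_{e\in p_i}b^{C_e}\le\lambda\sum_{e\in p_i^*}b^{C_e}$ for every $i$, then $C\le\lambda C^*+\log_b|E|$.
\end{lemma}

\begin{proof}
Edge $e$ lies on $C_e$ of the paths $p_i$ and on at most $C^*$ of the paths $p_i^*$. Adding the hypotheses therefore gives
\begin{equation}
\sum_{e\in E}C_e\,b^{C_e}\;\le\;\lambda C^*\sum_{e\in E}b^{C_e}.
\label{eqn:sum}
\end{equation}
The convex function $b^x$ lies above its tangent at $x=C_e$, so
\[
b^{\lambda C^*}\;\ge\; b^{C_e}+(\lambda C^*-C_e)\,b^{C_e}\ln b .
\]
Sum this over $e\in E$. By (\ref{eqn:sum}) the last terms have a nonnegative total. Hence $|E|\,b^{\lambda C^*}\ge\sum_{e\in E}b^{C_e}\ge b^C$, and we take logarithms.
\qed
\end{proof}

\begin{theorem}
\label{theorem:main}
Every Nash-routing of an exponential bottleneck game satisfies $C\le 2C^*+\log|E|$. Thus
\[
PoA\le 2+\frac{\log|E|}{C^*},
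\]
which is at most $3\log L\cdot\log|E|$ when $L\ge2$.
\end{theorem}

\begin{proof}
By (\ref{eqn:nash}), Lemma~\ref{lemma:sum} applies with $b=\lambda=2$. The last claim holds because $C^*\ge1$ and $|E|\ge L\ge2$.
\qed
\end{proof}

This completes the proof of (\ref{eqn:basic}).

\subsection{Price of Anarchy Bound in Terms of $|E|$ and $L^*$}

\begin{theorem}
\label{theorem:length}
For every real $\lambda\ge2$, every Nash-routing of an exponential bottleneck game satisfies
\[
C\;\le\;\lambda C^*+\frac{\log(2L^*)}{\log(\lambda L^*)}\,\log|E| .
\]
\end{theorem}

\begin{proof}
Let $t=\log(\lambda L^*)/\log(2L^*)$, so that $t\ge1$ and $2^t(L^*)^{t-1}=\lambda$. For every $i$,
\[
\sum_{e\in p_i}2^{tC_e}
\le\Big(\sum_{e\in p_i}2^{C_e}\Big)^{t}
\le 2^t\Big(\sum_{e\in p_i^*}2^{C_e}\Big)^{t}
\le 2^t(L^*)^{t-1}\sum_{e\in p_i^*}2^{tC_e}.
\]
The first step holds since $t\ge1$, the second is (\ref{eqn:nash}), and the third is the power mean inequality for a sum of at most $L^*$ terms. Now apply Lemma~\ref{lemma:sum} with $b=2^t$.
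\qed
\end{proof}

It remains to choose $\lambda$. The case $\eps=1/2$ of the next statement is (\ref{eqn:ours}).

\begin{corollary}
\label{corollary:fine}
Let $\kappa$ be the price of anarchy of an exponential bottleneck game, and let $0<\eps\le1/2$. Then $\kappa<\eps^{-1/\eps}$ or
\[
\kappa\log(\kappa L^*)\;\le\;\frac{1}{(1-\eps)^2}\cdot\frac{\log(2L^*)\cdot\log|E|}{C^*}.
\]
\end{corollary}

\begin{proof}
Suppose that $\kappa\ge\eps^{-1/\eps}$, so that $\kappa\ge4$. Put $\lambda=\eps\kappa$. Then $\lambda\ge\kappa^{1-\eps}\ge2$, and $\log(\lambda L^*)\ge(1-\eps)\log(\kappa L^*)$. For a worst Nash-routing we have $C-\lambda C^*=(1-\eps)\kappa C^*$. Substitute these in Theorem~\ref{theorem:length}.
\qed
\end{proof}

\section{Conclusions}
\label{section:conclusions}

The low price of anarchy of exponential bottleneck games follows from adding the inequalities (\ref{eqn:nash}), or their powers, over all players. We used paths only as sets of edges, so the bounds also hold when strategies are arbitrary nonempty subsets of a finite resource set $E$. They hold as well for the player costs $\log pc_i$ considered in~\cite{KB10}, which have the same Nash-routings.

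One may ask whether the differences between Corollary~\ref{corollary:fine} and (\ref{eqn:fine}) are a loss caused by the shorter proof. Two examples show that they are not. First, let $G$ be a path of two edges that all $N$ players must use. Then $\kappa=1$ and $L^*=|E|=2$, while both right-hand sides in (\ref{eqn:fine}) tend to zero as $C^*=N$ grows. So an exception for bounded $\kappa$ is needed.

The second example realizes the minimum expansion chain of~\cite{KB10} as an explicit graph. Let $L\ge2$ be a power of two, let $s=\log(2L)$, and let $h\ge2$ be an integer. Start with one edge, of level $h$. For $j=h,\ldots,1$ and each edge $e=(u,v)$ of level $j$, create $js$ players with source $u$ and destination $v$. For each of these players add a {\em detour}, a path from $u$ to $v$ with new internal nodes and $L$ new edges of level $j-1$. The player's two strategies are $e$ and its own detour.

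The detours are edge-disjoint, so $C^*=1$. Every optimal routing uses a detour, since the first edge has more than one player, and so $L^*=L$. Now let every player use its single edge. An edge of level $j$ then has congestion $js$, for $0\le j\le h$. A player on it pays $2^{js}$, and would pay $L\cdot2^{(j-1)s+1}=2^{js}$ on its detour. This is therefore a Nash-routing, and $\kappa\ge hs$.

Level $j-1$ has $jsL\ge2$ times as many edges as level $j$. Hence $|E|\le 2\,h!\,(sL)^h\le(hsL)^h$, and
\[
\kappa\log(\kappa L^*)\;\ge\;hs\log(hsL)\;\ge\;\log(2L^*)\cdot\log|E| .
\]
With $L$ fixed and $h\to\infty$, the price of anarchy is unbounded, so both alternatives in (\ref{eqn:fine}) fail as literally stated. The same games show that the factor $(1-\eps)^{-2}$ in Corollary~\ref{corollary:fine}, which tends to 1 as $\eps\to0$, cannot be replaced by a constant smaller than 1, however large the threshold for $\kappa$ is made.

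\end{document}
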